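# Nested-Closure Lower Bounds for Estimating Distance to Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Many properties of a distribution on $n$ points can be estimated with a factor $\log n$ fewer samples than learning requires. We show that distance to monotonicity on a general poset admits no such saving. For every $a>0$, some constant accuracy requires $\Omega(n/(\log n)^a)$ samples, improving the known $\Omega(n/\log n)$ bound. For accuracy $\varepsilon\le(\log\log n)^{-C}$, the plug-in cost $n/\varepsilon^2$ is optimal up to a power of $\log\log n$. Threshold sets turn the distance into a maximum-closure value, and nested closure problems hide that value from the samples. The same bounds hold for Wasserstein distance on finite metric spaces.

## 1 Introduction

A distribution on a poset is monotone if probabilities never decrease along the order. Its distance to monotonicity can be estimated from $O(n/\varepsilon^2)$ samples by learning the whole distribution. For entropy, support size and total variation distance, better estimators save a factor $\log n$ (Valiant and Valiant, 2011; Jiao et al., 2018; Wu and Yang, 2019). Monotonicity testing has the same saving on matchings and bounded-degree bipartite posets (Aliakbarpour et al., 2019). For distance estimation on general posets, also called tolerant testing, the best published bounds we know at fixed accuracy are $\Omega(n/\log n)$ and $O(n)$. They leave open whether the saving extends to every poset.

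Wang et al. (2026) evaluate a worst-case ranking loss under order constraints by decomposing graded vectors into closed threshold sets. This reduces their problem to maximum closure. We use the reduction in the opposite direction, to encode chosen closure problems in a distance. The optimum of one closure problem can then serve as a node weight in another. Each such nesting costs a constant factor in accuracy and sharply reduces what samples reveal.

We contribute an amplification step for closure values and use it to rule out a saving of any fixed power of $\log n$. The same argument determines the minimax error from $m\ge n$ samples up to a power of $\log\log n$. Both results extend to Wasserstein distance.

## 2 Distance as a Closure Value

Let $P$ be a poset on $n$ elements. Write $\operatorname{dist}_P(p)$ for the least total variation distance from $p$ to a monotone distribution on $P$. Logarithms are natural unless marked.

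A *two-level poset* $H$ has bottoms $A$ and tops $B$. Every strict relation has the form $u<v$ with $u\in A$ and $v\in B$. A *labeling* $x$ gives each bottom the value $1$ and each top a non-negative integer. A top labeled $0$ is a *zero top*. Let the weight $a_x$ be $1$ on bottoms, $-1$ on zero tops, and $0$ on other tops.

A set $S$ is *closed* if $u\in S$ and $u<v$ imply $v\in S$. Define
$$
M(x)=\max_{S\text{ closed}}\ \sum_{v\in S}a_x(v).
$$
The empty set is allowed, so $0\le M(x)\le|H|$. The value adds over disjoint unions.

Suppose $h=|H|\le n/4$. The *completion* $P$ of $H$ adds $h$ disjoint two-element chains and $n-3h$ isolated elements. Each chain is labeled $1$ below and $0$ above. The added isolated elements are labeled $0$. For $0<\delta\le1/2$, set
$$
f_v=1-\delta+\delta x_v,\qquad \Sigma(x)=\sum_{v\in P}f_v,\qquad p^x=\frac{f}{\Sigma(x)}. \tag{1}
$$

**Theorem 1 (Exact distance).** *For every labeling $x$ of $H$,*
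$$
\operatorname{dist}_P(p^x)=\frac{\delta\,\bigl(|A|+h-M(x)\bigr)}{2\,\Sigma(x)}.
$$

**Proof idea.** Every threshold set of a monotone vector is closed. Integrating over thresholds bounds the repair cost from below, and an optimal closed set attains the bound. The added chains restore the total mass at no extra cost. Appendix A gives the proof.

**Why closures nest.** Take disjoint labeled two-level posets $H_z$, $z\in Z$, with values $M_z$. Call them blocks. Above all bottoms of block $z$, add $k_z$ *private* zero tops. Let $Y$ be another finite set, with subsets $\Gamma(z)\subseteq Y$. For each $y\in Y$, add $k'_y$ *shared* zero tops above all bottoms of every block $z$ with $y\in\Gamma(z)$.

The result still has two levels. With $\Gamma(T)=\bigcup_{z\in T}\Gamma(z)$, its value is
$$
\max_{T\subseteq Z}\Bigl\{\sum_{z\in T}(M_z-k_z)-\sum_{y\in\Gamma(T)}k'_y\Bigr\}. \tag{2}
$$
Private tops subtract a baseline from each block. Shared tops pose a new closure problem on what remains. Appendix A verifies the identity.

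**Hiding a bit.** Fix $\delta$ and a sampling rate $\lambda>0$. An *observation* of $x$ consists of independent counts $\operatorname{Poi}(\lambda f_v)$. A *gadget* is a two-level poset $H$ with two finitely supported priors $\pi_0,\pi_1$ on its labelings. Its size is $|H|$. We use three further terms:

- It has *gap* $\gamma$ if $\mathbb E_{\pi_1}M-\mathbb E_{\pi_0}M\ge\gamma|H|$.
- It has *leakage* $\rho$ if the two laws of the observation are within $\rho$ in total variation.
- It is *balanced* if each single label has the same law under both priors.

**Proposition 1 (Amplification).** *There are absolute constants $\kappa\in(0,1)$, $C_1$ and $d_0$ with the following property. Take a gadget of size $N$, gap $\gamma\in(0,1]$ and leakage $\rho$. For an integer $d\ge d_0$, put $G=C_1\gamma^{-2}(60d+3)^d$, and suppose $G\rho\le1/2$. Then there is a balanced gadget with*
$$
\text{size at most }GN,\qquad\text{gap }\kappa\gamma,\qquad\text{leakage }(G\rho)^{\kappa\sqrt d}.
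$$
*Each new label is either identically zero or distributed as a mixture of the two laws of an old label.*

**From codewords to witnesses.** The outer closure problem has a Gaussian demand on $\mathbb Z^d$. Its supply is the same Gaussian shifted by a hidden codeword. We split the code into two parts and allow only the shifts in the first part as edges. A codeword in the first part lets all supply reach the demand. For a codeword in the second part, a threshold set witnesses a constant excess.

The two parts carry distributions with equal moments through degree $d/10$. The supplies are close to bounded polynomials of degree $O(\sqrt d)$ in the codeword. Any $\kappa\sqrt d$ copies of the old gadget therefore have the same joint law in both cases. Appendices B and C give the construction.

## 3 Sample Complexity

**Protocol.** The estimator knows $P$ and receives independent samples from an arbitrary distribution $p$. It must return $\operatorname{dist}_P(p)$ within $\varepsilon$ with probability at least $2/3$. Its computation is unrestricted. Let $m(n,\varepsilon)$ be the number of samples needed on the worst $n$-element poset.

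**Theorem 2 (Lower bound).** *There are absolute constants $c\in(0,1)$ and $n_0$ such that, for all integers $n\ge n_0$ and $j\ge1$ and all $0<\varepsilon\le c^j$,*
$$
m(n,\varepsilon)\ \ge\ \frac{c^j\,n}{\varepsilon^2\,(\log n)^{2^{-j}}}.
$$
*The bound already holds on two-level posets.*

**Proof idea.** Moment matching on a single edge gives leakage $e^{-\ell}$ at sampling rate $\lambda\asymp\delta^{-2}\ell^{-4}$. Each use of Proposition 1 replaces $\ell$ by $\ell^{4/3}$ without changing $\lambda$. Once the leakage reaches $n^{-2}$, we fill a constant fraction of the domain with independent copies. Appendix D completes the argument.

**No fixed logarithmic saving.** Given $a>0$, choose $j\ge1$ with $2^{-j}\le a$. At the constant accuracy $\varepsilon=c^j$,
$$
m(n,\varepsilon)=\Omega\bigl(n/(\log n)^a\bigr).
$$
Thus no bound $m(n,\varepsilon)\le C(\varepsilon)\,n/(\log n)^b$ holds with a fixed $b>0$, whatever the function $C(\varepsilon)$.

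**The plug-in estimator is nearly optimal.** The empirical distribution of $m$ samples has expected total variation error at most $\frac12\sqrt{n/m}$. Since $\operatorname{dist}_P$ is 1-Lipschitz, Markov's inequality gives $m(n,\varepsilon)\le3n/\varepsilon^2$.

Now take $j=\lceil\log_2\log\log n\rceil$, so that $(\log n)^{2^{-j}}\le e$. For an absolute constant $C$, all large $n$ and all $\varepsilon\le(\log\log n)^{-C}$,
$$
\frac{n}{\varepsilon^2(\log\log n)^{C}}\ \le\ m(n,\varepsilon)\ \le\ \frac{3n}{\varepsilon^2}. \tag{3}
$$
For every $m\ge n$, the best accuracy from $m$ samples therefore lies between $\sqrt{n/m}\,(\log\log n)^{-C}$ and $2\sqrt{n/m}$.

**Transfer to Wasserstein distance.** Fix a known $n$-point metric space of diameter at most one and a known distribution $p^\circ$. Let $m_W(n,\varepsilon)$ be the sample complexity of estimating $W_1(p,p^\circ)$, maximized over these choices.

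**Theorem 3 (Transport).** *The bounds in Theorem 2 and Eq. (3) also hold for $m_W(n,\varepsilon)$. The lower bounds use only the nonzero distances $1/2$ and $1$.*

If all nonzero distances equal $1$, then $W_1$ is total variation, and $O(n/\log n)$ samples suffice at fixed accuracy. Allowing a second distance removes this saving. Appendix E gives the proof.

## 4 Related Work

Batu et al. (2004) introduced monotonicity testing for distributions, and Bhattacharyya et al. (2011) extended it to general posets. The closest earlier result is the $\Omega(n/\log n)$ bound of Aliakbarpour et al. (2019), proved on a matching. They also test degree-$\Delta$ bipartite posets with $O(\Delta^3n/(\varepsilon^2\log n))$ samples. Rubinfeld and Vasilyan (2020) obtain a logarithmic saving for testing on the Boolean cube. Our initial gadget follows the moment-matching approach of Wu and Yang (2019) and Aliakbarpour et al. (2019). For Wasserstein distance, Niles-Weed and Rigollet (2022) derive lower bounds from total variation estimation, and these inherit its logarithmic loss.

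We take the route from threshold sets to maximum closure (Picard, 1976) from Wang et al. (2026). The threshold formula for $\ell_1$ distance to monotone functions appears in Berman et al. (2014). Translating a lattice by well-separated vectors comes from the Ruzsa–Szemerédi graphs of Fischer et al. (2002), who used them for query lower bounds. Yoshida (2026) gives recent query lower bounds on DAGs. Moment-matched pairs of distributions are dual to approximate degree (Bogdanov et al., 2016), and our nesting of priors resembles dual block composition (Sherstov, 2013). The new steps are the low-degree closure problem in Appendix B and its repeated use at a fixed sampling rate.

## 5 Conclusion

Distance to monotonicity can encode nested closure problems on a poset with two levels. Nesting removes every fixed logarithmic saving in sample size. With at least $n$ samples, the plug-in estimator is minimax optimal up to a power of $\log\log n$. Wasserstein distance on finite metric spaces behaves the same way.

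## Limitations

The exponent in Theorem 2 tends to zero with $\varepsilon$. We do not determine the exact order of $m(n,\varepsilon)$ at one fixed accuracy. The nearly matching bounds in Eq. (3) require slowly vanishing $\varepsilon$. The constants are very large and have not been optimized.

Both priors generate non-monotone distributions. The result therefore gives no new bound for testing exact monotonicity. The hard posets have unbounded degree. The hard metrics are specially constructed, so Theorem 3 does not address Euclidean spaces of fixed dimension.

## A Proof of the Exact Distance Formula

*Proof of Theorem 1.* Let $q$ be a monotone distribution, and put $y=(\Sigma(x)q-(1-\delta))/\delta$. Then $y$ is monotone and
$$
\|p^x-q\|_1=\frac{\delta}{\Sigma(x)}\|x-y\|_1 .
$$
Let $B_0$ be the set of zero tops of $H$, and let $S_t=\{v\in H:y_v>t\}$. Each $S_t$ is closed. For $0\le t<1$, the set $\{v\in H:x_v>t\}$ contains $A$ and avoids $B_0$. Hence
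$$
\sum_{v\in H}|x_v-y_v|\ \ge\int_0^1\bigl(|A\setminus S_t|+|B_0\cap S_t|\bigr)\,dt\ \ge\ |A|-M(x).
$$
Each added chain contributes at least $1$ to $\|x-y\|_1$. This proves the lower bound.

For the upper bound, take a closed set $S$ attaining $M(x)$. Set $y=\mathbf 1_S$ on $A\cup B_0$. Keep $y=x$ on the other tops of $H$ and on the added isolated elements. Those other tops have labels at least $1$, so $y$ is monotone on $H$. Its cost there is $|A|-M(x)$, and it changes the total label by at most $h$.

Give both ends of every added chain the same value $\theta\in[0,1]$. The chains cost exactly $h$ and change the total label by $h(2\theta-1)$. Choose $\theta$ to cancel the change on $H$. Then $(1-\delta+\delta y)/\Sigma(x)$ is a monotone distribution attaining the bound. ∎

**The nesting identity.** Given a closed set, let $T$ index the blocks in which it contains a bottom. A block in $T$ contributes at most $M_z$, and any other block contributes at most zero. Closure forces the private tops of $T$ and the shared tops of $\Gamma(T)$ into the set. Its weight is therefore at most (2).

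Conversely, fix $T$. Take an optimal closed set in each block of $T$, together with those private and shared tops. This set is closed and has the weight shown in (2).

## B A Closure Problem with Matching Moments

We use Jackson's theorem (Cheney, 1966): a 1-Lipschitz function on $[-b,b]$ is uniformly within $Cb/D$ of some polynomial of degree at most $D$, where $C$ is absolute and $D\ge1$.

**Lemma 1.** *There is an absolute $\kappa_0>0$ such that the following objects exist for every integer $d\ge1$:*

- *sets $Z,Y$ of size at most $(60d+3)^d$, with subsets $\Gamma(z)\subseteq Y$ for $z\in Z$;*
- *positive weights $w_z,\mu_y$ with $\sum_zw_z\le e^{30}$ and $\sum_y\mu_y\le1$;*
- *functions $r_z:\{\pm1\}^d\to[0,1]$ and distributions $\tau_0,\tau_1$ on $\{\pm1\}^d$.*

*They have two properties.*

*(i) Every product of at most $\kappa_0\sqrt d$ functions $r_z$, with repetitions allowed, has the same mean under $\tau_0$ and $\tau_1$.*

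*(ii) The value*
$$
\Psi(s)=\max_{T\subseteq Z}\Bigl\{\sum_{z\in T}w_zr_z(s)-\sum_{y\in\Gamma(T)}\mu_y\Bigr\}
$$
*is at most $0.005$ on the support of $\tau_0$ and at least $0.0325$ on the support of $\tau_1$.*

*Proof.* **The code.** Let $\beta=\sum_{i\le d/10}\binom di$. The binary entropy of $1/10$ is below $1/2$, so $\beta<2^{d/2}$. Choose a maximal set $\mathcal C\subseteq\{\pm1\}^d$ with pairwise Hamming distances greater than $d/10$. The balls of radius $d/10$ around $\mathcal C$ cover the cube. Thus $|\mathcal C|\ge2^d/\beta>\beta$.

Polynomials of degree at most $d/10$ on the cube form a space of dimension $\beta$. Some nonzero signed measure on $\mathcal C$ therefore annihilates all of them, including the constants. Normalize its positive and negative parts to obtain $\tau_0$ and $\tau_1$. These distributions give equal means to all such polynomials. Their supports $\mathcal C_0,\mathcal C_1$ are disjoint, so
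$$
\langle s,s'\rangle<0.8\,d\qquad(s\in\mathcal C_1,\ s'\in\mathcal C_0). \tag{4}
$$

**The shifted Gaussian.** Let $g(z)\propto\exp(-\|z\|_2^2/(2d))$ be a probability distribution on $\mathbb Z^d$. Its coordinates are independent and symmetric.

Each coordinate has variance at most $d$. To see this, put $\vartheta(b)=\sum_{i\in\mathbb Z}e^{-(i-b)^2/(2d)}$. By Poisson summation, $\vartheta$ has positive Fourier coefficients, so $\vartheta(b)\le\vartheta(0)$. Hence $\mathbb E e^{tz_1}=e^{dt^2/2}\vartheta(dt)/\vartheta(0)\le e^{dt^2/2}$. Expanding at $t=0$ gives the claim.

For $s\in\{\pm1\}^d$, define
$$
u_s(z)=\frac{\langle z,s\rangle}{d},\qquad g_s(z)=g(z-s)=g(z)\,e^{u_s(z)-1/2}.
$$
The variable $u_s$ has mean $0$ under $g$ and mean $1$ under $g_s$. Its variance is at most $1$ under both. Set
$$
Z=\{z\in\mathbb Z^d:\|z\|_2\le30d\},\qquad\Gamma(z)=z-\mathcal C_0,\qquad Y=\Gamma(Z),
$$
with weights $w_z=e^{29.5}g(z)$ and $\mu_y=g(y)$. Both sets lie in $[-30d-1,30d+1]^d$. The size and weight bounds follow.

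**Polynomial supplies.** For $z\in Z$, we have $|u_s(z)|\le30\sqrt d$. The function $\phi(u)=\min\{1,e^{u-30}\}$ is 1-Lipschitz. Put $\eta=e^{-30}/2000$. Jackson's theorem gives a polynomial $q$ of degree at most $C'\sqrt d$ that is within $\eta$ of $\phi$ on $[-30\sqrt d,30\sqrt d]$, with $C'$ absolute. Define
$$
r_z(s)=\frac{q(u_s(z))+\eta}{1+2\eta}.
$$
This lies in $[0,1]$ and is within $2\eta$ of $\phi(u_s(z))$. Its degree in $s$ is at most $C'\sqrt d$. Property (i) follows with $\kappa_0=1/(10C')$.

The quantity $w_z\phi(u_s(z))$ equals $g_s(z)$ when $u_s(z)\le30$. Otherwise it lies between $0$ and $g_s(z)$. Also, $\mathbb E_{g_s}\|z\|_2^2\le d^2+d\le2d^2$. Markov's and Chebyshev's inequalities give
$$
g_s(\mathbb Z^d\setminus Z)+\sum_{z\in Z}\bigl|w_zr_z(s)-g_s(z)\bigr|\le\frac2{900}+\frac1{29^2}+\frac1{1000}<0.005. \tag{5}
$$

**The two cases.** Suppose $s\in\mathcal C_0$. Every $T\subseteq Z$ satisfies $T-s\subseteq\Gamma(T)$. Hence $g_s(T)=g(T-s)\le g(\Gamma(T))$, and (5) gives $\Psi(s)\le0.005$.

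Suppose $s\in\mathcal C_1$. Chebyshev's inequality gives $g(-2<u_s\le2)\ge3/4$. Split $(-2,2]$ into twenty intervals of length $0.2$. For some $t$,
$$
g(t-1<u_s\le t-0.8)\ge3/80.
$$
Take the threshold set $T=\{z\in Z:u_s(z)>t\}$. By (4), every $y\in\Gamma(T)$ has $u_s(y)>t-0.8$. Since $g_s(u_s>t)=g(u_s>t-1)$, Eq. (5) gives
$$
\Psi(s)\ge g(u_s>t-1)-g(u_s>t-0.8)-0.005\ge0.0325.\qquad∎
$$

## C The Initial Gadget and Amplification

**Lemma 2.** *There is an absolute $C_0\ge1$ with the following property. Let $L\ge2$ be an integer with $\lambda\delta^2L^4\le1/16$. Then there is a gadget of size $2$, gap $1/(4C_0)$ and leakage $e^{-L}$. Its labels are at most $L^2$, and their means are at most $C_0$ under both priors.*

*Proof.* Use one bottom below one top, and let $U$ be the top label. Then $M=\mathbf 1[U\ge1]$.

Let $X=\{2,3\}\cup\{1,4,\dots,L^2\}$. For $b\in X$, the Lagrange coefficient for evaluation at zero is
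$$
\omega_b=\prod_{b'\in X\setminus\{b\}}\frac{b'}{b'-b}.
$$
Let $\sigma$ be the signed measure with mass $1$ at zero and mass $-\omega_b$ at each $b\in X$. It annihilates all polynomials of degree at most $L+1$.

For $1\le i\le L$,
$$
\prod_{1\le k\le L,\ k\ne i}\frac{k^2}{|k^2-i^2|}=\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le2.
$$
Thus $|\omega_{i^2}|\le12/|(i^2-2)(i^2-3)|$. Both $|\omega_2|$ and $|\omega_3|$ are at most $3\prod_{k\ge2}k^2/(k^2-3)<\infty$. It follows that $\sum_{b\in X}b\,|\omega_b|\le C_0$ for an absolute $C_0\ge1$.

The positive and negative parts of $\sigma$ have equal mass, which lies in $[1,2C_0]$. Normalize them to obtain the laws of $U$ under $\pi_0$ and $\pi_1$, respectively. Both means are at most $C_0$. The event $U=0$ has probability at least $1/(2C_0)$ under $\pi_0$ and probability zero under $\pi_1$. This gives the gap.

Only the top count depends on the prior. Its law is $\operatorname{Poi}(\nu+\xi)$, where $\nu=\lambda(1-\delta)\ge\lambda/2$ and $\xi=\lambda\delta U$. The likelihood ratio against $\operatorname{Poi}(\nu)$ is $\Lambda_\xi(i)=e^{-\xi}(1+\xi/\nu)^i$. It satisfies $\mathbb E_{\operatorname{Poi}(\nu)}\Lambda_\xi\Lambda_{\xi'}=e^{\xi\xi'/\nu}$. Cauchy–Schwarz and the matching moments give
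$$
(2\,\mathrm{TV})^2\le\sum_{k\ge0}\frac{(\mathbb E_{\pi_0}\xi^k-\mathbb E_{\pi_1}\xi^k)^2}{k!\,\nu^k}\le\sum_{k>L}(2\lambda\delta^2L^4)^k\le8^{-L}.
$$
Since $8>e^2$, the leakage is at most $e^{-L}$. ∎

*Proof of Proposition 1.* **Construction.** Take the objects of Lemma 1. Write
$$
V=(60d+3)^d,\qquad\bar M=\mathbb E_{\pi_0}M,\qquad\Delta=\mathbb E_{\pi_1}M-\bar M\in[\gamma N,N].
$$
Put $R=C_2V/\gamma^2$, where $C_2\ge1$ is an absolute constant fixed below.

Block $z$ consists of $n_z=\lceil Rw_z\rceil$ disjoint copies of the old poset. The total number of copies is $K\le e^{30}R+V\le2e^{30}R$. Nest the blocks as in (2), with
$$
k_z=\lceil n_z\bar M\rceil,\qquad k'_y=\lceil R\Delta\mu_y\rceil.
$$
The new size is at most
$$
KN+(KN+V)+(RN+V)\le5e^{30}RN.
$$
Set $C_1=5e^{30}C_2$. Then $G=5e^{30}R$, the size is at most $GN$, and $2K\le G$.

The new prior with index $b\in\{0,1\}$ first draws $s\sim\tau_b$. Given $s$, it labels the copies independently. A copy in block $z$ uses the mixture $(1-r_z(s))\pi_0+r_z(s)\pi_1$. This proves the statement about single labels. If $\kappa_0\sqrt{d_0}\ge1$, Lemma 1(i) also shows that the new gadget is balanced.

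**Gap.** Given $s$, the block value $M_z$ has mean $n_z(\bar M+\Delta r_z(s))$ and variance at most $n_zN^2$. Therefore
$$
\mathbb E\Bigl[\,\bigl|M_z-k_z-R\Delta w_zr_z(s)\bigr|\ \Big|\ s\Bigr]\le N\sqrt{n_z}+1+\Delta.
$$
The maximum in (2) changes by at most the sum of the absolute changes in its coefficients. Rounding the shared tops contributes at most $V$. The new closure value $M'$ thus satisfies
$$
\frac{\mathbb E\bigl[\,|M'-R\Delta\Psi(s)|\ \big|\ s\bigr]}{R\Delta}\le\frac{\sqrt{VK}+3V}{R\gamma}\le\sqrt{\frac{2e^{30}}{C_2}}+\frac3{C_2}.
$$
Choose $C_2$ so that the right side is at most $0.005$. By Lemma 1(ii), the mean of $M'$ under the second prior exceeds its mean under the first by at least
$$
(0.0325-0.005-0.01)R\Delta\ \ge\ \frac{R\gamma N}{100}=\frac{\gamma\,GN}{500e^{30}}.
$$

**Leakage.** Let $Q_0,Q_1$ be the observation laws of the old gadget, and put $D=Q_1-Q_0$. Then $\|D\|_1\le2\rho$. Counts on the added tops are independent of everything else and have fixed laws, so we omit them.

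Let $z(i)$ be the block containing copy $i$. Given $s$, the observation law is
$$
\bigotimes_{i=1}^K\bigl(Q_0+r_{z(i)}(s)D\bigr)=\sum_{I\subseteq[K]}\Bigl(\prod_{i\in I}r_{z(i)}(s)\Bigr)\,D^{\otimes I}\otimes Q_0^{\otimes([K]\setminus I)}.
$$
Average under $\tau_1$ and $\tau_0$, and subtract. Lemma 1(i) removes every term with $|I|\le\kappa_0\sqrt d$. Each remaining coefficient has absolute value at most $1$. The new leakage is therefore at most
$$
\frac12\sum_{k>\kappa_0\sqrt d}\binom Kk(2\rho)^k\le\frac12\sum_{k>\kappa_0\sqrt d}(G\rho)^k\le(G\rho)^{\kappa_0\sqrt d}.
$$
Any positive $\kappa\le\min\{\kappa_0,1/(500e^{30})\}$ completes the proof. ∎

## D Proof of the Lower Bound

*Proof of Theorem 2.* Decrease $\kappa$ so that $\kappa\le1/(4C_0)$. Let $\ell_*$ be a sufficiently large absolute constant.

**Iteration.** Fix $\ell_0\ge\ell_*$ and $\delta\in(0,1/2]$. Put
$$
L=\lceil\ell_0\rceil,\qquad\lambda=\frac1{16\delta^2L^4},\qquad\ell_i=\ell_0^{(4/3)^i},\qquad\gamma_i=\kappa^{i+1}.
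$$
We claim that for each $i\ge0$ there is a gadget with gap $\gamma_i$, leakage $e^{-\ell_i}$, and size $N_i$ satisfying
$$
\max\{N_i,1/\gamma_i\}\le e^{\ell_i/100}. \tag{6}
$$

Lemma 2 gives the case $i=0$. For the next step, write $\ell=\ell_i$ and take $d=\lceil\ell^{3/4}\rceil\ge d_0$. Then
$$
\log G\le O(\ell^{3/4}\log\ell)+\ell/50\le\ell/2.
$$
Hence $G\rho\le e^{-\ell/2}\le1/2$, and Proposition 1 applies. The new leakage is at most $\exp(-\kappa\ell^{11/8}/2)\le\exp(-\ell^{4/3})$. The new size and $1/\gamma_{i+1}$ are at most $e^\ell\le\exp(\ell^{4/3}/100)$. Each of these inequalities holds once $\ell$ exceeds an absolute constant, which proves the claim.

At every stage, labels are at most $L^2$ and have means at most $C_0$. The gadgets with $i\ge1$ are balanced.

**Filling the domain.** Let $J\ge1$ be an integer such that
$$
\ell_0:=(2\log n)^{(3/4)^J}\ge\ell_*. \tag{7}
$$
Then $\ell_J=2\log n$. The $J$th gadget has leakage $n^{-2}$. By (6), its size $N$ and gap $\gamma=\kappa^{J+1}$ satisfy $\max\{N,1/\gamma\}\le n^{0.02}$.

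Let $H$ consist of $\lfloor n/(4N)\rfloor$ disjoint copies of this gadget. For large $n$, we have $n/5\le h\le n/4$. Let $P$ be the completion of $H$. Under hypothesis $b\in\{0,1\}$, label the copies independently from their prior $\pi_b$. The two observation laws on $P$ are within $1/n$ in total variation.

**Separated distances.** Suppose $\varepsilon\le\gamma/(80C_0)$, and set $\delta=40C_0\varepsilon/\gamma$. By balance, $\bar\Sigma=\mathbb E_b\Sigma(x)$ does not depend on $b$. We have $\Sigma(x)\ge n/2$ and $n/2\le\bar\Sigma\le C_0n$. Define
$$
t_b=\frac{\delta\,(|A|+h-\mathbb E_bM)}{2\bar\Sigma}.
$$
Then
$$
t_0-t_1=\frac{\delta(\mathbb E_1M-\mathbb E_0M)}{2\bar\Sigma}\ge\frac{\delta\gamma h}{2C_0n}\ge4\varepsilon. \tag{8}
$$

Up to additive constants, $M(x)$ and $\sum_vx_v$ are sums of at most $n/N$ independent terms in $[0,NL^2]$. Their variances are at most $n^{1.02}L^4$, and $L\le2\log n+1$. For large $n$, both are within $n^{0.6}$ of their means with probability at least $0.99$. On this event, Theorem 1 gives
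$$
|\operatorname{dist}_P(p^x)-t_b|=O(\delta n^{-0.4})<\varepsilon,
$$
because $\delta\le40C_0\varepsilon n^{0.02}$. The required lower bound on $n$ is independent of $J$ and $\varepsilon$.

**Fixed sample size.** Suppose an estimator succeeds with $m\le\lambda n/4$ samples. Given the Poisson counts, list the observed elements, with multiplicity, in uniformly random order. Conditional on $x$ and on its length, this list is an independent sample from $p^x$.

The length is Poisson with mean at least $\lambda n/2$. By Chebyshev's inequality, it is below $m$ with probability at most $8/(\lambda n)\le32L^4/n\le0.01$.

Run the estimator on the first $m$ entries, and report the index of the nearer $t_b$. If the list is too short, report $0$. By (8), this test is correct with probability at least $2/3-0.02$ under each hypothesis. That is impossible when the observation laws are within $1/n$. Hence, for an absolute $c_1>0$,
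$$
m(n,\varepsilon)>\frac{\lambda n}4=\frac{n}{64\delta^2L^4}\ge\frac{c_1\kappa^{2J+2}\,n}{\varepsilon^2\ell_0^4}. \tag{9}
$$

**Choosing the depth.** Given $j\ge1$, let $J$ be the largest integer in $[1,3j+5]$ satisfying (7). It exists for all $n$ above an absolute constant.

If $J=3j+5$, then $4(3/4)^J\le2^{-j}$, so $\ell_0^4\le2(\log n)^{2^{-j}}$. Otherwise, maximality gives $\ell_0<\ell_*^{4/3}$. In both cases, $\ell_0^4\le C_3(\log n)^{2^{-j}}$ for an absolute $C_3$.

Finally, $J+1\le9j$. Choose $c>0$ so small that, for all $j\ge1$,
$$
c^j\le\frac{\kappa^{9j}}{80C_0}\qquad\text{and}\qquad c^j\le\frac{c_1\kappa^{18j}}{C_3}.
$$
Every $\varepsilon\le c^j$ is then admissible, and (9) gives the theorem. ∎

## E Proof of the Transport Bound

*Proof of Theorem 3.* On a space of diameter at most one, $W_1$ is at most total variation. The plug-in upper bound follows as before.

For the lower bound, keep the posets $H,P$ and the priors of Appendix D. Give distance $1/2$ to distinct comparable elements of $H$. Give distance $1$ to all other distinct pairs in $P$. Any such assignment satisfies the triangle inequality.

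By balance, $\bar X=\mathbb E_b\sum_{v\in P}x_v$ does not depend on $b$. The added chains ensure $\bar X\ge h\ge|B|$. Let $x^\circ$ equal $1$ on $B$, equal $\bar X-|B|$ on one added isolated element, and vanish elsewhere. Then
$$
p^\circ=(1-\delta+\delta x^\circ)/\bar\Sigma
$$
is a fixed probability distribution.

For $\zeta\in\mathbb R^P$, let $F(\zeta)$ be the maximum flow from supplies $\zeta^+$ to demands $\zeta^-$, using only direct pairs at distance $1/2$. Put
$$
\Phi(\zeta)=\tfrac12\bigl(\|\zeta\|_1-F(\zeta)\bigr).
$$
This function is positively homogeneous and 1-Lipschitz in $\ell_1$. An optimal transport plan may leave common mass in place. Each remaining unit costs $1$, or $1/2$ on a short pair. Hence $W_1(p,p^\circ)=\Phi(p-p^\circ)$.

By (1), the vector $p^x-p^\circ$ is within $|\Sigma(x)-\bar\Sigma|/\bar\Sigma$ of $\delta(x-x^\circ)/\bar\Sigma$ in $\ell_1$. On $H$, the vector $x-x^\circ$ equals $1$ on bottoms and $-1$ on zero tops. It is non-negative on other tops. The max-flow min-cut theorem therefore gives $F(x-x^\circ)=|A|-M(x)$. Consequently,
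$$
\left|W_1(p^x,p^\circ)-\frac{\delta\bigl(\|x-x^\circ\|_1-|A|+M(x)\bigr)}{2\bar\Sigma}\right|\le\frac{|\Sigma(x)-\bar\Sigma|}{\bar\Sigma}.
$$

The term $\|x-x^\circ\|_1$ is a sum of functions of single labels. By balance, it has the same mean under both hypotheses. It also obeys the variance bound of Appendix D. With probability at least $0.99$, the Wasserstein distance is therefore within $O(\delta n^{-0.4})<\varepsilon$ of a constant depending only on the hypothesis. By (8), the two constants differ by at least $4\varepsilon$. The last two steps of Appendix D apply unchanged. ∎

## References

- M. Aliakbarpour, T. Gouleakis, J. Peebles, R. Rubinfeld and A. Yodpinyanee. 2019. Towards testing monotonicity of distributions over general posets. *COLT*. arXiv:1907.03182.
- T. Batu, R. Kumar and R. Rubinfeld. 2004. Sublinear algorithms for testing monotone and unimodal distributions. *STOC*.
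- P. Berman, S. Raskhodnikova and G. Yaroslavtsev. 2014. $L_p$-testing. *STOC*.
- A. Bhattacharyya, E. Fischer, R. Rubinfeld and P. Valiant. 2011. Testing monotonicity of distributions over general partial orders. *Innovations in Computer Science*.
- A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. 2016. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.
- E. W. Cheney. 1966. *Introduction to Approximation Theory*. McGraw-Hill.
- E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky. 2002. Monotonicity testing over general poset domains. *STOC*.
- J. Jiao, Y. Han and T. Weissman. 2018. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*.
- J. Niles-Weed and P. Rigollet. 2022. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*.
- J.-C. Picard. 1976. Maximal closure of a graph and applications to combinatorial problems. *Management Science*.
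- R. Rubinfeld and A. Vasilyan. 2020. Monotone probability distributions over the Boolean cube can be learned with sublinear samples. *ITCS*. arXiv:2002.03415.
- A. A. Sherstov. 2013. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*.
- G. Valiant and P. Valiant. 2011. The power of linear estimators. *FOCS*.
- X. Wang, J. Tian, S. Lyu, Y. Gu, Z. Song, X.-W. Chang and L. Ding. 2026. Exact risk certificates for pairwise-judged reranking. arXiv preprint.
- Y. Wu and P. Yang. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.
- Y. Yoshida. 2026. Testing monotonicity of real-valued functions on DAGs. arXiv:2602.15341.
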